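# Strategyproof and Pareto optimal coalitions of equal size under strict preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players are to be partitioned into at least two rooms of a common size $r\ge 3$. Each player ranks the others and compares rooms by her worst roommate, breaking ties by the second worst, and so on. We prove that a deterministic mechanism is strategyproof and Pareto optimal if and only if it is a sequential dictatorship. We assume neither non-bossiness nor group strategyproofness. The same characterization holds on every larger domain of strict preferences over rooms, including additive utilities without ties. In contrast, if only the best roommate counts and $r\ge4$, there is a strategyproof and Pareto optimal mechanism under which no player is sure to get her first choice.

## 1 Introduction

Cseh, Fleiner and Harján [6] study how to assign students to rooms of fixed size when each student ranks the other students. In every case where they find a Pareto optimal assignment (POA) efficiently, their algorithm is a serial dictatorship. They name cardinal preferences and strategic behaviour as directions for further work.

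Serial dictatorship is strategyproof, but it is hard to defend. The first dictator gets the roommates she asks for, even if all of them rank her last. We ask whether there is any other strategyproof way to find a POA.

We consider $k\ge2$ rooms, each of size $r\ge3$, and three ways of comparing rooms.

1. *Worst roommate first:* compare the worst roommates; if they coincide, compare the second worst, and so on.
2. *Additive:* add up the utilities of the roommates, where no two rooms tie.
3. *Best roommate only:* compare the best roommates and ignore the others.

In the first two settings there is no other way. The designer can only choose the first dictator and a rule for appointing her successors. In the third setting there is another way when $r\ge 4$.

### 1.1 Related literature

**Coalition formation.** Aziz et al. [3] study the computation of Pareto optimal partitions. Wright and Vorobeychik [15] consider teams of constrained size with additive utilities. They observe that random serial dictatorship is strategyproof but inequitable, and they propose mechanisms that give up exact strategyproofness. Rodríguez-Álvarez [11] characterizes strategyproof coalition formation rules under further axioms, which include individual rationality and non-bossiness. Non-bossiness means that a player cannot change the coalitions of others without changing her own. Takamiya [14] studies strategyproof mechanisms that form every coalition ranked first by all its members.

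**2-person rooms.** The closest result is that of Root and Ahn [12]: for rooms of size two, every *group* strategyproof and Pareto optimal mechanism is a sequential dictatorship. In that setting a list of players is already an arbitrary ranking of rooms. For $r\ge3$ this is no longer so.

**Voting and allocation.** The Gibbard–Satterthwaite theorem [7, 13] concerns unrestricted preferences. Aswal et al. [2] extend it to many restricted domains shared by all voters. Even with two rooms, our domain is restricted and differs from player to player. Pápai [10] and Hatfield [8] characterize sequential dictatorships for allocating bundles of objects, assuming non-bossiness. In our problem the objects being allocated are themselves players who report preferences.

Our proofs use two classical ideas: minimal powerful coalitions, as in Arrow's theorem [1], and the option sets of Barberà and Peleg [4], which we call menus.

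### 1.2 Our contribution

All mechanisms are deterministic, and all rooms have the same size $r\ge3$.

- On every domain of strict preferences that contains the worst-roommate-first preferences, the strategyproof and Pareto optimal mechanisms are exactly the sequential dictatorships (Theorem 3). This covers the first two settings above.
- In the first setting, the conclusion also holds if the output only has to be a POA with respect to the worst roommate alone, as in [6]. Strategyproofness still refers to the tie-broken preferences (Corollary 1).
- If only the best roommate counts and $r\ge4$, no dictator is needed (Theorem 4).

Section 3 treats two rooms, and Section 4 treats any number of rooms. Section 5 concerns the best roommate.

## 2 Preliminaries

### 2.1 Problem definition

Let $N$ be a set of $n=kr$ players. A *room* is a set of $r$ players. An *assignment* $Z$ is a partition of $N$ into rooms, and $Z(i)$ is the room of player $i$. We write $S+a$ and $S-a$ for adding and removing a player.

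A *list* of $i$ is a linear order of $N-i$. Of two rooms containing $i$, she prefers the one that avoids the lowest-ranked player of their symmetric difference. This is the worst-roommate-first order. The notation $(A,B,\dots)$ denotes a list that starts with the members of $A$, continues with those of $B$, and so on. The owner of the list is omitted, and any order left unspecified is arbitrary.

**Definition 1.** A *domain* gives each player a set of *reports*. Each report specifies a strict order of the rooms containing that player. Every list is a report, and there may be other reports. Different reports may specify the same order.

A *mechanism* maps each profile of reports to an assignment, the *outcome*. The rooms of the outcome are *formed*. Given the reports of the others, the *menu* of a player is the set of rooms she can obtain by some report. The mechanism is *strategyproof* if every player always gets the best room in her menu, according to her report. A *dictator* is a player who always gets her first-ranked room. There is at most one dictator.

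An assignment is a POA if no other assignment makes some player better off and none worse off. We need only a weaker property.

**Definition 2.** An assignment is *weakly efficient* if there is no other assignment in which every player whose room changes has submitted a list and is better off, and at least one of these players has a better worst roommate.

Every POA is weakly efficient. If all players submit lists, then every assignment that is Pareto optimal with respect to the worst roommate alone is also weakly efficient. A mechanism is Pareto optimal, or weakly efficient, if all its outcomes are.

**Definition 3.** A *sequential dictatorship* works in rounds. In each round one unassigned player takes her best room among the unassigned players. The first chooser is fixed. Each later chooser is determined by the reports of the players already assigned.

### 2.2 Basic tools

Any room can be ranked first by a list, and any room can be ranked last. Two rooms $S,S'$ that differ in one player are ranked first and second by the list $(S\cap S',\,S\setminus S',\,S'\setminus S,\dots)$. Rooms that differ in more players cannot be ranked first and second by a list. If a list ends with $s$, then every room containing $s$ is worse than every room avoiding $s$.

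Until Theorem 3, we fix a strategyproof and weakly efficient mechanism. It has the following properties.

- **(F1)** A formed room $S$ stays formed if one of its members switches to any report that ranks $S$ first.
- **(F2)** If a player prefers $S$ to her room, then no change of her report gives her $S$. In particular, if she is with the last player on her list, then every room in her menu contains that player.
- **(F3)** Suppose that some rooms are known to be formed, and that the remaining players submit lists. If they can be partitioned so that each gets her best room among the remaining players, then this partition is formed.

The first two follow from strategyproofness. The third follows from weak efficiency, because a player's best room inside a set has a better worst roommate than any other room of hers inside that set.

A player is *loyal* to $Z$ if she ranks her room in $Z$ first. If everybody is loyal to $Z$, then the outcome is $Z$, by (F3) and (F1).

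## 3 Two rooms

**Theorem 1 (Two rooms of size $r\ge3$).** *On every domain as in Definition 1 with $k=2$, a strategyproof and weakly efficient mechanism has a dictator.*

We study the smallest groups that can overturn an assignment to which everybody else is loyal. We show that one player can do so, then that she can do so by replacing one roommate, and finally that she can obtain any room.

With two rooms, a player's room determines the assignment. We therefore regard preferences and menus as referring to assignments. Let $Z^{ab}$ be obtained from $Z$ by exchanging players $a$ and $b$ from different rooms. If $Z'=Z^{ab}$, then every player other than $a,b$ has a list that ranks $Z'$ first and $Z$ second. We denote such a list by $[Z',Z]$. Strategyproofness gives one more tool.

- **(F4)** If the outcome is $Z$ and some players switch one by one to $[Z',Z]$, then the final outcome is $Z$ or $Z'$. It is $Z$ if each of them already preferred $Z'$ to $Z$.

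### 3.1 Minimal deviations

A *deviation* is a triple $(K,Z,Z')$ such that $Z'\neq Z$ is the outcome at some profile where all players outside $K$ are loyal to $Z$. We call those players *outsiders*. The *new roommates* of $j$ are the members of $Z'(j)\setminus Z(j)$.

Let $\kappa\ge1$ be the least size of $K$ in a deviation. Among deviations with $|K|=\kappa$, let $\delta\ge1$ be the least number of new roommates of a player $i\in K$. A deviation with a distinguished player $i$ attaining both minima is *minimal*. For a minimal deviation we write
$$Z=\{X,Y\},\qquad i\in X,\qquad I=Z'(i)\cap Y,\qquad O=X\setminus Z'(i).$$
Thus $|I|=|O|=\delta$. The deviation is *rigid* if $\delta\in\{1,r-1\}$ or $K\cap Y\ne\emptyset$.

If $|K|=\kappa$ and the outsiders are loyal, then any member of $K$ can obtain $Z$ by becoming loyal. Her outcome is therefore at least as good as $Z$. We call this her *veto*.

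For $j\in K$ and $z\in Z(j)\setminus Z'(j)$, define
$$\begin{aligned}
\text{the guarded list: }&\bigl(Z(j)\cap Z'(j),\ Z'(j)\setminus Z(j),\ Z(j)\setminus Z'(j),\dots\bigr),\\
\text{the $z$-list: }&\bigl(Z(j)\cap Z'(j),\ (Z(j)\setminus Z'(j))-z,\ Z'(j)\setminus Z(j),\ z,\dots\bigr).
\end{aligned}$$
The guarded list ranks $Z'$ first, and the $z$-list ranks $Z'$ above $Z$. Under either list, an assignment better than $Z$ gives $j$ a room inside $Z(j)\cup Z'(j)$. Under the $z$-list, it also separates $j$ from $z$.

**Lemma 1.** *In a minimal deviation, let the outsiders submit any loyal reports. Let the members of $K$ submit guarded lists, except that one may submit a $z$-list. Then every member of $K$ prefers the outcome to $Z$, and the new roommates of $i$ are exactly $I$. If the deviation is rigid, the outcome is $Z'$.*

*Proof.* Start from a profile witnessing the deviation. Switching $K$ to guarded lists keeps $Z'$. A member who then switches to a $z$-list gets something at least as good as $Z'$, hence not $Z$. By (F2), the outcome remains different from $Z$ as the outsiders switch to the given reports.

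By the veto, each $j\in K$ prefers the outcome to $Z$, so her room lies inside $Z(j)\cup Z'(j)$. The new roommates of $i$ thus lie in $I$, and they are all of $I$ by minimality.

If $\delta=r-1$, this determines the outcome. If $\delta=1$, the guarded list of $i$ is a $z$-list, which also determines whom she loses. If there is a $j\in K\cap Y$, then her roommates in $Y$ are the same as in $Z'$, and her roommates in $X$ are among those she has in $Z'$. In each case the outcome is $Z'$. ∎

Given $z\in O$, a *candidate* is an assignment in which the new roommates of $i$ are exactly $I$ and $z$ is not with $i$.

**Lemma 2.** *In a minimal deviation with $K\subseteq X$, fix $z\in O$. Let the outsiders submit loyal lists such that*

- *(α) each outsider in $X$ ranks her $Z'$-roommates in $X$ above the rest of $X$, and ranks last a member of $Y$ who is not her $Z'$-roommate;*
- *(β) each member of $Y$ ranks her $Z'$-roommates in $X-i-z$ above the rest of $X-i-z$.*

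*Then $K$ can obtain $Z'$.*

*Proof.* Let $i$ submit the $z$-list and the rest of $K$ guarded lists. By Lemma 1 the outcome is a candidate. Candidates differ only in which members of $X-i-z$ are with $i$.

The members of $K$ and of $Y$ like $Z'$ best among the candidates. So does each outsider in $X$: changing sides puts her with her last choice, and staying on her side cannot give her better roommates from $X$. In any other candidate, some member of $X-i$ changes sides and has a worse worst roommate than in $Z'$. Weak efficiency therefore gives $Z'$. ∎

**Lemma 3.** *In a minimal deviation, let $a,b$ be outsiders who share a room in $Z$ but not in $Z'$. Suppose that $a,b\in Y$ or that the deviation is rigid. Put $Z''=(Z')^{ab}$. Then there are loyal lists of the outsiders against which $K$ can obtain both $Z'$ and $Z''$. In particular, $(K,Z,Z'')$ is a minimal deviation with the same player $i$.*

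*Proof.* Every outsider has a loyal list that prefers $Z''$ to $Z'$. Each of $a,b$ ranks last one of her $Z'$-roommates from the other room of $Z$. Every other outsider ranks the member of $\{a,b\}$ whom she gains above the one she loses.

Suppose that $K$ can obtain $Z'$ against such lists. Let its members then switch to $[Z'',Z']$. The outcome is $Z'$ or $Z''$ by (F4), and weak efficiency excludes $Z'$.

In the rigid case, $K$ can obtain $Z'$ by Lemma 1. Otherwise $K\subseteq X$, both $I$ and $Y\setminus I$ have at least two members, and we may assume that $a\in I$ and $b\in Y\setminus I$. Fix $z\in O$. Let $a$ rank $i$ last, let $b$ rank $z$ last, and take the last choices in (α) from $Y-a-b$. The lists can then be chosen to satisfy (α) and (β) as well, so Lemma 2 applies. ∎

**Lemma 4.** *In a rigid minimal deviation, let $x\notin K$ and $t\in K$ share a room in $Z'$ but not in $Z$. Put $Z^*=Z^{xt}$. Then there is a deviation $(K,Z^*,Z^\circ)$ in which the new roommates of $t$ lie in $Z'(t)\setminus Z^*(t)$.*

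*Proof.* Let $x$ be loyal to $Z$ with $t$ last, and let the other outsiders submit $[Z,Z^*]$. By Lemma 1, $K$ can obtain $Z'$, which differs from $Z^*$. By (F1), player $t$ can switch to the guarded list defined with $Z^*$ in place of $Z$.

The outsiders other than $x$ now switch to $[Z^*,Z]$ by transposing the consecutive entries $x,t$. Each room of $Z'$ contains both of $x,t$ or neither. Hence the transposition changes no comparison involving $Z'$, and the outcome stays $Z'$.

Finally, $x$ prefers $Z^*$ to $Z'$. When she becomes loyal to $Z^*$, the outcome $Z^\circ$ differs from $Z^*$ by (F2). The veto of $t$ gives the inclusion. ∎

### 3.2 One player can replace one roommate

**Lemma 5.** $\kappa=1$.

*Proof.* Suppose that $\kappa\ge2$.

*Step 1: in a minimal deviation, outsiders who share a room in $Z$ also share a room in $Z'$.*

Otherwise take a violating pair $a,b$, inside $Y$ if possible. If this is impossible, then $K$ meets $Y$, because $Z'$ splits $Y$, and the deviation is rigid. In either case Lemma 3 supplies $Z''$ and lists of the outsiders, which we fix.

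We claim that for every $j\in K$, the outcome is $Z'$ when $j$ submits $[Z',Z'']$ and the rest of $K$ submit $[Z'',Z']$.

Let $z\in\{a,b\}$ be the player who is with $j$ in $Z''$. If $z\notin Z(j)$, give $j$ her guarded list. If $z\in Z(j)$, give her the $z$-list. In this second case $j\in Y$ or $a,b\in X$, so the deviation is rigid. Give the rest of $K$ guarded lists. The outcome is $Z'$, by (F1) in the first case and by Lemma 1 in the second.

In both cases $j$ ranks $Z$ above $Z''$. When the rest of $K$ switch to $[Z'',Z']$, (F4) and the veto of $j$ keep the outcome at $Z'$. Now (F1) lets $j$ switch to $[Z',Z'']$, which proves the claim.

The claim also holds with $Z'$ and $Z''$ interchanged. So another member $j'$ obtains $Z''$ with $[Z'',Z']$ when the rest of $K$ submit $[Z',Z'']$. By (F1), the outcome stays $Z''$ when all members except $j$ switch to $[Z'',Z']$. This contradicts the claim for $j$.

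*Step 2: $\kappa\le r$, and in some minimal deviation the outsiders meet both rooms of $Z'$.*

Take any $Z$ and $Z'=Z^{ab}$. Since $r\ge3$, we can split $N$ into two sets $K,K'$ of size $r$, each containing a player other than $a,b$ from each room. Let $K$ rank $Z'$ first and $K'$ rank $Z$ first. Let all players except $a,b$ rank the other of these two assignments second.

By symmetry, assume that the outcome is not $Z$. Then $\kappa\le r$. If $\kappa=r$, the veto makes the outcome $Z'$, and this is a minimal deviation of the required kind. If $\kappa<r$, any minimal deviation will do, since it has more than $r$ outsiders.

*Step 3: a contradiction.*

Take a deviation as in Step 2. By Step 1, there are outsiders in both $X$ and $Y$, and these two groups lie in opposite rooms of $Z'$. Choose outsiders $x\in X$ and $y\in Y$, and put $H=Z'(x)\cap Y$.

The sets $H$ and $X\setminus Z'(x)$ are nonempty, have equal size and lie in $K$. So the deviation is rigid and $|H|\le r/2$. Every player has $|H|$ or $r-|H|$ new roommates, hence $|H|\le\delta$.

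Apply Lemma 4 to $x$ and some $t\in H$. In the resulting deviation, the new roommates of $t$ lie in $H-t+x$. By the minimality of $\delta$, they are exactly this set, and the deviation is minimal. Thus $x$ is with $t$ in $Z^\circ$, while $y$ is not. But $x$ and $y$ share a room in $Z^*$, contrary to Step 1. ∎

From now on $K=\{i\}$. An assignment is *available* if it is in the menu of $i$.

**Lemma 6.** $\delta=1$.

*Proof.* If $\delta=r-1$, apply Lemma 4 with $t=i$ and $x\in I$. In the resulting deviation $x$ is the only new roommate of $i$, which contradicts $r\ge3$.

Suppose that $2\le\delta\le r-2$. Put $A=(X\setminus O)-i$. For each set $J\subseteq Y$ of size $\delta$, let $Z_J$ be the assignment with the room $A\cup J\cup\{i\}$. By repeated use of Lemma 3, every $(\{i\},Z,Z_J)$ is a minimal deviation.

*Step 1: $Z_J$ is available if the outsiders submit loyal lists, (α) holds for $Z_J$, and the members of $J$ rank $A$ above $O$.*

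By Lemma 2, this is true if the members of $Y\setminus J$ rank $O$ above $X\setminus O$. Let them switch one by one from such lists to the given ones. Let $c$ be the next to switch.

Fix $z\in O$ and let $i$ submit the $z$-list for $Z_J$. The outcome is a candidate by Lemma 1. It is $Z_J$, because this is her best candidate and is available. Now let $c$ move $z$ to the end of her list. The outcome is again a candidate. It is again $Z_J$, because this is the best candidate of $c$ and is in her menu.

So $Z_J$ is available when $c$ ranks $z$ last. By (F2), when $i$ submits her guarded list, every room in the menu of $c$ contains $z$. This holds for all $z\in O$. Whatever loyal list $c$ submits, she is therefore with all of $O$, while the new roommates of $i$ are $J$ by Lemma 1. The outcome is $Z_J$.

*Step 2: a choice of lists.*

Fix distinct $y,y'\in I$ and distinct $c,c'\in Y\setminus I$. For $s\in Y\setminus I$, write $Z_s$ for $Z_{I-y+s}$. Let $c$ submit any loyal list, and give the other outsiders loyal lists as follows.

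- Members of $Y-c$ rank $A$ above $O$, and rank $i$ last. Those in $I-y$ rank $c$ above $y$, and those outside $I$ rank $y$ above $c$.
- Members of $X-i$ order $X$ as required by (α). This requirement does not depend on $J$.
- Members of $O$ rank $y$ above $c$, and rank $y'$ last.
- Members of $A$ end their lists with $y,c$, in this order.

By Step 1, $Z_I$ and $Z_{c'}$ are available. Let the members of $A$ transpose their last two entries, one at a time. By Step 1, $Z_{c'}$ stays available. So does $Z_I$. Otherwise, with $i$ submitting $[Z_I,Z_{c'}]$, a transposition would change the outcome from $Z_I$ to $Z_{c'}$, which the transposing player prefers.

Fix the resulting lists. For every loyal list of $c$, the assignment $Z_I$ is available. By Step 1, so is $Z_s$ for every $s\in (Y\setminus I)-c$.

*Step 3: if $i$ ranks $Z_I$ first, then the menu of $c$ is $\{Z_I\}$.*

By (F2), it suffices to find, for each $Z_I$-roommate $s$ of $c$, a list of $c$ that ends with $s$ and leaves $Z_I$ available. For $s\in O$, a loyal list does this.

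Let $s\in (Y\setminus I)-c$, and let $i$ submit $[Z_I,Z_s]$. A loyal list of $c$ with $y$ above $s$ prefers $Z_s$ but yields $Z_I$. Hence $Z_s$ is not in the menu of $c$. Now let $c$ rank $Z_s$ first and $s$ last. By (F1), $Z_s$ is still available, so the outcome is $Z_I$ or $Z_s$. It must be $Z_I$.

*Step 4: a contradiction.*

Let $i$ submit $[Z_I,Z_c]$, and let $c$ become loyal to $Z_c$. The outcome is $Z_I$ by Step 3. All other outsiders prefer $Z_c$ to $Z_I$, by the choice of their lists. By (F4), the outcome stays $Z_I$ when all of them except $y$ switch to $[Z_c,Z_I]$.

When $y$ also becomes loyal to $Z_c$, the outcome is not $Z_c$, by (F2). By the veto of $i$, it is $Z_I$. So $(\{i\},Z_c,Z_I)$ is a deviation in which $i$ has one new roommate, contrary to $\delta\ge2$. ∎

### 3.3 Proof of Theorem 1

For an assignment $Z$, let $\Sigma(Z)$ be the set of all $Z^{ab}$ with $a,b\ne i$. Two of its members are *adjacent* if their exchanged pairs share one player. This makes $\Sigma(Z)$ a connected graph. Adjacent members differ by exchanging two roommates of $Z$.

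We claim that if $(\{i\},Z,Z')$ is a deviation with $Z'\in\Sigma(Z)$, then all of $\Sigma(Z)$ is available against all reports.

By Lemmas 3 and 1, all of $\Sigma(Z)$ is available against all loyal reports. We remove the loyalty requirement from one player $j$ at a time. So fix the reports outside $\{i,j\}$, and assume that all of $\Sigma(Z)$ is available whenever $j$ is loyal.

First let $j$ rank some member of $\Sigma(Z)$ first. This member is available by (F1). If another member were not, there would be adjacent $Z_1,Z_2$ with only $Z_2$ available. Against $[Z_1,Z_2]$, player $j$ would get $Z_2$ with her present report and $Z_1$ with every loyal list. But some loyal list prefers $Z_2$ to $Z_1$, as in the proof of Lemma 3. Hence all of $\Sigma(Z)$ is available.

For every player $s\ne j$, some member of $\Sigma(Z)$ separates $j$ from $s$. If they are roommates in $Z$, exchange $j$ with a player other than $i$. Otherwise exchange two players outside $\{i,j,s\}$. So $j$ has a list that ends with $s$ and leaves all of $\Sigma(Z)$ available.

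By (F2), when $i$ ranks $Z_1\in\Sigma(Z)$ first, $j$ cannot avoid any of her $Z_1$-roommates. The outcome is then $Z_1$ whatever $j$ reports. This proves the claim.

By Lemmas 5 and 6, the claim applies to some $Z$. It then applies to every $Z_1\in\Sigma(Z)$, because a member adjacent to $Z_1$ lies in $\Sigma(Z_1)$ and is always available. Repeated exchanges that do not move $i$ reach every assignment. Thus every assignment is always available, and $i$ is a dictator. ∎

## 4 Any number of rooms

**Theorem 2 (Any number of rooms of size $r\ge3$).** *On every domain as in Definition 1 with $k\ge2$, a strategyproof and weakly efficient mechanism has a dictator.*

With more than two rooms, a player may change other rooms without changing her own. We control this influence by arranging that anybody who interferes with a powerful player is drawn into that player's room. In Sections 4.1 and 4.2, let $k\ge3$.

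### 4.1 Choosing the last member of a room

Fix a set $D$ of $r-1$ players, a nonempty *team* $L\subseteq D$, and the reports of $D\setminus L$. Put $V=N\setminus D$. Given the reports of $V$, let
$$M=\{u\in V:\ D+u\text{ is formed when all members of }L\text{ rank it first}\}.$$
By (F1), it does not matter which reports the team uses to rank $D+u$ first.

We write $\langle x,y\rangle$ for a fixed choice of lists $(D,x,y,\dots)$ by the team. A player $u\in V$ is *eager* if she submits a list beginning with $D$, and *averse* if she submits one ending with $D$. Then $D+u$ is her best or her worst room, respectively.

- **(T1)** Under $\langle x,y\rangle$, the room $D+x$ is formed exactly if $x\in M$. If $x\notin M$ and $y\in M$, then $D+y$ is formed.
- **(T2)** Suppose that $u$ is averse and $u\in M$. Then $u\in M$ for every report of $u$. Moreover, no change of her report adds a player to $M$.

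For the second part of (T1), start with the team ranking $D+y$ first and switch its members one by one. Each gets $D+x$ or $D+y$, and the former would imply $x\in M$ by (F1).

In (T2), when the team ranks $D+u$ first, $u$ gets her worst room, so her menu contains nothing else. If a change of her report added $x$ to $M$, she could use it to escape her worst room under $\langle x,u\rangle$.

**Lemma 7.** *Consider either of the following situations.*

1. *$U=V$, and all members of $U$ are called free.*
2. *$U\subseteq V$ has size $r+1$. The set $V\setminus U$ is partitioned into rooms, and its members have fixed lists ranking these rooms first. One player of $U$ has a fixed list beginning with $D\cup U$. The other members of $U$ are called free.*

*If $U\subseteq M$ for one choice of averse lists of the free players, then $U\subseteq M$ for all their reports.*

*Proof.* Call a choice of reports *bad* if $U\not\subseteq M$. By (T2), replacing one averse list by another does not affect badness. Suppose that a bad choice exists, and take one whose set $C$ of non-averse free players is smallest. Then $C\ne\emptyset$.

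Let $e\in C$. Making $e$ averse gives $U\subseteq M$, so $e\in M$ whatever she reports. For $x\in U\setminus M$, the team lists $\langle x,e\rangle$ therefore form $D+e$. By (F1), $e$ can switch to any eager list, and $x$ stays outside $M$. We may thus give arbitrary eager lists to $C$, and arbitrary averse lists to the other free players.

Fix $e\in C$ and partition $U-e$ into rooms. Let each free player in such a room $Y$ order $V$ as $(Y,e,\dots)$, with $D$ in front if she is in $C$ and at the end otherwise. Take $x\in U\setminus M$. Let $Y$ be her room in this partition, choose $y\in Y-x$, and put $B=Y+e$. By (F3), if $e$ ranks $B$ above the rest of $V$ and $D+v$ is formed with $v\in Y$, then $B-v$ is formed.

With the averse list $(B-y,y,\dots,D)$ for $e$, we have $x,y\in M$. Hence her first choice $B-y$ is in her menu under $\langle y,e\rangle$, but not under $\langle x,y\rangle$. Her eager list shows that $D+e$ is in her menu under $\langle x,e\rangle$.

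Now let $e$ submit $(B-y,D,y,\dots)$. She prefers $D+e$ to $B-x$, so considering $\langle x,e\rangle$ gives $x\notin M$. If $y\in M$, then $\langle x,y\rangle$ would give her $B-y$. So $y\notin M$. But then $\langle y,e\rangle$ gives her $D+e$, although her first choice is in her menu. This is a contradiction. ∎

The next lemma says that a team that can always take a willing player can also take an unwilling one.

**Lemma 8.** *Suppose that, for all reports of $V$, every $u$ who ranks $D+u$ first belongs to $M$. Then $M=V$ for all reports of $V$.*

*Proof.* Fix $e\in V$ and partition $V-e$ into rooms. Give each player in such a room $Y$ the averse list $(Y,e,\dots,D)$.

Consider one room $Y$, and put $U=Y+e$. Allow each member of $U$ any eager or averse list that ranks $U$ above the rest of $V$. By (F3), if $D+v$ is formed with $v\in U$, then so is $U-v$. We claim that $U\subseteq M$ whenever some $w\in U$ is eager.

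We use induction on the number of averse members of $U$. If there are none, the claim is the hypothesis. Otherwise let $u\in U$ be averse, and take $t\in U-u-w$. Making $u$ eager gives $U\subseteq M$. So her menu contains $D+u$ under $\langle u,w\rangle$, and contains $U-t$ under $\langle t,w\rangle$. Also, $w\in M$ whatever $u$ reports.

Suppose that $u\notin M$. Then her menu under $\langle u,w\rangle$ also contains $U-w$. Consider two lists for her.

- She submits $(U-t,t,\dots,D)$. Under $\langle t,w\rangle$ she gets $U-t$, which contains $w$. Hence $t\in M$ by (T1). Under $\langle u,w\rangle$ she avoids her worst room, so $u\notin M$. Therefore $\langle u,t\rangle$ gives her $U-t$.
- She submits $(U-t,D,t,\dots)$. By (F1), $\langle u,t\rangle$ still gives her $U-t$, so $u\notin M$. Then $\langle u,w\rangle$ gives her $U-w$. This room contains $t$ and is worse than $D+u$, which is in her menu.

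This contradiction shows that $u\in M$. Now (T2) gives $U\subseteq M$, proving the claim.

Return to the original averse lists of $V-e$, and let $e$ be eager. Then $M$ does not depend on her choice of eager list: if $y\notin M$, then $\langle y,e\rangle$ forms $D+e$, and (F1) applies. Using the claim for each room $Y$, we obtain $M=V$.

Now make $e$ averse, and let the team rank $D+e$ first. If $e\notin M$, then some room $Y$ of the partition is not formed. Let a player $w\in Y$ move $D$ to the front of her list. By the claim and (T2), $e\in M$ then holds whatever $e$ reports. So $D+e$ is formed, and $Y$ is formed by (F3). Thus $w$ has obtained her first choice by misreporting, which is impossible.

Hence $e\in M$, and $M=V$ by (T2). All members of $V$ are now averse, so Lemma 7 completes the proof. ∎

### 4.2 Local dictators

A *$Z$-profile* is a profile of lists loyal to $Z$. A list is *$T$-first* if it ranks $T$ above $N\setminus T$.

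Let $T$ be a union of at least two rooms of $Z$. Fix loyal lists outside $T$, and let the members of $T$ submit arbitrary $T$-first lists. Then $T$ is a union of rooms of the outcome. Otherwise we could keep the rooms inside $T$, group the other members of $T$ together, and restore $Z$ outside $T$, contrary to weak efficiency.

We obtain a strategyproof and weakly efficient mechanism on $T$. Its reports are the $T$-first lists, and we identify each list on $T$ with one fixed extension. If this mechanism has a dictator, we call her the *dictator of $T$*. She may depend on the lists fixed outside $T$.

Let $X,Y$ be distinct rooms of $Z$. At a $Z$-profile, a player $d\in X$ *beats* $Y$ if she is the dictator of $X\cup Y$, given the lists outside $X\cup Y$. By Theorem 1, exactly one player of $X\cup Y$ beats the other of the two rooms.

**Lemma 9.** *At a $Z$-profile, let $d,x\in X$ be distinct and let $y\in Y$. Then $d$ beats $Y$ if and only if $X-x+y$ is in her menu.*

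*Proof.* Let $d$ submit an $(X\cup Y)$-first list with $X-x+y$ first and $X$ second. She gets one of these rooms. If she gets $X$, the outcome is $Z$ by (F3). Any other member of $X\cup Y$ then keeps her room after switching to another loyal list, so $d$ still gets $X$.

Hence the room of $d$ does not depend on the loyal lists of the other members of $X\cup Y$. Take them all $(X\cup Y)$-first. The dictator of $X\cup Y$ then gets her first choice, so $X-x+y$ is formed exactly if this dictator is $d$. ∎

**Lemma 10.** *At a $Z$-profile, suppose that $d\in X$ beats $Y$, and that some $w\in Y$ has an $(X\cup Y)$-first list. Then every $x\in X-d$ has the menu $\{X\}$.*

*Proof.* Put $T=X\cup Y$, $D=L=X-x$ and $U=Y+x$. Keep the lists of $w$ and of the players outside $T$. Since $d$ is the dictator of $T$, we have $U\subseteq M$ for all $T$-first lists of $U-w$.

Let the members $u$ of $U-w$ switch one by one to the averse list $(U-w,w,\dots,D)$. We show that $U\subseteq M$ remains true for all $T$-first lists of those who have not yet switched.

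Before her switch, give $u$ the list $(U-w,w,D,\dots)$. Under $\langle w,u\rangle$, the room $D+w$ is formed, and she gets her first choice $U-w$ by (F3). Under $\langle u,w\rangle$ she gets $D+u$, so $U-w$ is not in that menu.

After her switch, $\langle w,u\rangle$ still forms $U-w$ by (F1), and hence $D+w$ by (F3). Thus $w\in M$. If $u\notin M$, then $\langle u,w\rangle$ would give her $U-w$, which is impossible. So $u\in M$, and (T2) gives $U\subseteq M$.

The second case of Lemma 7 now shows that $x\in M$ for all reports of $U-w$. In particular, at the given profile $X$ is formed whatever $x$ reports. ∎

**Lemma 11.** *If at some $Z$-profile a player $d\in X$ beats every other room, then $d$ is a dictator.*

*Proof.* Fix $x\in X-d$. Put $D=X-x$ and $L=\{d\}$, and keep the lists of $D-d$. By Lemma 9, $M=V$.

*Step 1: $M=V$ for all reports of $V$.*

Let the players $y\notin X$ switch one by one to loyal averse lists. We always have $x\in M$ by (F3). If a switch removed $y$ from $M$, then under $\langle y,x\rangle$ it would change the outcome to $Z$ and give $y$ her first choice. So $y\in M$, and $M=V$ is preserved by (T2). By Lemma 9, $d$ still beats every other room.

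Now make $x$ averse, with $d$ loyal. If $x\notin M$, then some room $Y\neq X$ of $Z$ is not formed. By (F2), this remains so when some $w\in Y$ switches to a loyal $(X\cup Y)$-first list. But then $X$ is formed by Lemma 10, and $Y$ by (F3). This contradiction gives $x\in M$. By (T2) and Lemma 7, $M=V$ for all reports of $V$.

*Step 2: every room containing $d$ is formed whenever all its members rank it first.*

For $X$ this follows from Step 1 and (F1). Let $X'=D+u$ with $u\notin X$. Take any profile of lists loyal to an assignment containing $X'$, and let $Y$ be another of its rooms. We show that $d$ is the dictator of $T=X'\cup Y$.

Keep the lists outside $T$, give $T\setminus D$ any $T$-first lists, and give $D-d$ their lists from Step 1. Then $d$ can form $D+v$ for each $v\in T\setminus D$. This room stays formed when the members of $D$ switch to $T$-first lists ranking it first. The list of $v$ need not rank it first, so $v$ is not the dictator of $T$.

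For $j\in D-d$, choose $v,v'\in T\setminus D$ such that her list from Step 1 prefers $D+v'$ to $D+v$. Let $d$ form $D+v$. This room stays formed when $j$ switches to a $T$-first list $(D,v',v,\dots)$, and then the rest of $D$ switch to $T$-first lists ranking it first. So $j$ is not the dictator of $T$ either.

The hypothesis of the lemma thus holds with $X'$ in place of $X$. Since $x$ and $u$ were arbitrary, repeating this argument reaches every room containing $d$.

*Step 3: $d$ is a dictator.*

We show by induction on $t$ that a room $S\ni d$ is formed whenever $d$ and all but at most $t$ of its other members rank it first. Step 2 is the case $t=0$.

Suppose that there are $t+1$ exceptions, and let $j$ be one of them. Put $D=S-j$, and let $L$ consist of the members of $S$ who rank it first. The induction hypothesis gives the assumption of Lemma 8. Hence $j\in M$, so $S$ is formed. The case $t=r-1$ proves the lemma. ∎

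### 4.3 Proof of Theorem 2

We use induction on $k$, starting from Theorem 1. By Lemma 11, it suffices to find a $Z$-profile at which one player beats all other rooms.

**Three rooms.** Suppose that there is no such profile. For an assignment $\{X,Y,W\}$, write $X\to Y$ if the dictator of $X\cup Y$ lies in $X$ for some loyal lists of $W$.

Assume that $X\to Y$. Give $W$ lists witnessing this, and give $Y$ any loyal lists of which at least one is $(X\cup Y)$-first. The member of $X$ who beats $Y$ does not beat $W$, by our supposition. No other member of $X$ beats $W$, by Lemmas 9 and 10. So for these lists of $Y$, the dictator of $X\cup W$ lies in $W$.

This has two consequences.

- $X\to Y$ implies $W\to X$.
- $X\to Y$ and $W\to Y$ cannot both hold. Otherwise give one member of $Y$ an $(X\cup Y)$-first list and another a $(W\cup Y)$-first list. The dictator of $X\cup W$ would lie in both $W$ and $X$.

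Since $Y\to X$ implies $W\to Y$, exactly one of $X\to Y$ and $Y\to X$ holds. The arrows of every assignment therefore form a directed triangle.

For each room $R$, fix lists of its members that rank $R$ first, and let $g(R)$ be the dictator of $N\setminus R$. The directed triangles show that for disjoint rooms $R,R'$,
$$g(R)\in R'\iff g(R')\notin R. \tag{1}$$

Fix $R$, and put $d=g(R)$ and $H=(N\setminus R)-d$. Then $|H|=2r-1$. By (1), every room $S\subseteq H$ has $g(S)\in R$. For $p\in R$, applying (1) to $S$ and $R-p+d$ gives
$$g(S)=p\iff g(R-p+d)\in S. \tag{2}$$

Take a room $S\subseteq H$, and put $p=g(S)$ and $h=g(R-p+d)\in S$. Take a room $S'\subseteq H-h$. By (2), $p'=g(S')$ differs from $p$, and $h'=g(R-p'+d)$ lies in $S'$. A room $S''\subseteq H$ containing $h$ and $h'$ now satisfies both $g(S'')=p$ and $g(S'')=p'$. This is a contradiction.

**At least four rooms.** Fix a $Z$-profile. For each room $W$ of $Z$, induction gives a dictator $d_W$ of $T=N\setminus W$. Let $X$ be her room. We claim that she beats every room other than $X$ and $W$.

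Move $W$ to the end of the list of every member of $T$. The claim then holds by Lemma 9. Restore the lists one by one. The list of a member of $X$ has no effect on which rooms $d_W$ beats. The list of a player $j$ in another room $Y$ has no effect on whether she beats $Y$.

Suppose that restoring the list of $j$ stops her from beating another room $Y'\subseteq T$. Take $x\in X-d_W$ and $y'\in Y'$, and let $d_W$ submit $(X-x,y',j,\dots)$. By Lemma 9, the restored list gives $j$ the room $X-x+j$, while the modified list gives her a different room $S$. The modified list prefers $S$, so $S\subseteq T$. The two lists agree on rooms inside $T$, so the restored list also prefers $S$. This contradicts strategyproofness and proves the claim.

If $d_W$ also beats $W$, we are done. Otherwise take two further rooms $Y,Y'$. If $d_Y$ were in $X$, she would beat $Y'$, and hence equal $d_W$, yet she would also beat $W$. So $d_Y\notin X$, and she beats $X$. Her room is therefore not beaten by $d_W$, which means that $d_Y\in W$.

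In the same way, $d_{Y'}\in W$ beats $X$. Hence $d_Y=d_{Y'}$, and this player beats every other room. ∎

### 4.4 The characterization

**Theorem 3 (Characterization, strict preferences, equal rooms of size $r\ge3$).** *On every domain as in Definition 1, the following are equivalent for a deterministic mechanism.*

1. *It is strategyproof and Pareto optimal.*
2. *It is strategyproof and weakly efficient.*
3. *It is a sequential dictatorship.*

*Proof.* The first statement implies the second.

Assume the second. By Theorem 2, a fixed player always receives her first-ranked room $S$. Fix the reports of the members of $S$. The mechanism induced on $N\setminus S$ is strategyproof and weakly efficient. Its domain contains all lists, each identified with a fixed extension to $N$. If at least two rooms remain, it has a dictator by Theorem 2, and her identity depends only on the fixed reports. Repeating this gives the third statement.

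In a sequential dictatorship, a player's report is not consulted until she chooses or has been assigned. So the mechanism is strategyproof. Any assignment that harms nobody must keep the room of the first chooser, then that of the second, and so on. So the outcome is a POA. ∎

**Corollary 1.** *Let there be $k\ge2$ rooms of size $r\ge3$. In each of the following cases, the deterministic mechanisms with the stated properties are exactly the sequential dictatorships.*

1. *Players submit lists. The outcome is always Pareto optimal with respect to the worst roommate alone, and the mechanism is strategyproof for worst-roommate-first preferences.*
2. *Players submit positive additive utilities under which no two rooms tie, and the mechanism is strategyproof and Pareto optimal.*

*Proof.* In the first case the mechanism is weakly efficient, so Theorem 3 applies. Conversely, each chooser's room is the only one among the remaining players with so good a worst roommate. The outcome is therefore Pareto optimal in the stated sense, as in [6].

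In the second case, give utility $2^n-2^p$ to the player in position $p$ of a list. These utilities induce the same order of rooms as the list, so the domain satisfies Definition 1. ∎

## 5 The best roommate

If only the best roommate counts, several players can be promised their first choice at once. They can then decide each other's priority.

**Theorem 4 (No dictator, strict and complete lists, only the best roommate counts, $r\ge4$).** *For $k\ge2$ rooms of size $r\ge4$, there is a strategyproof and Pareto optimal mechanism under which every player is separated from her first choice at some profile.*

*Proof.* For a fixed order of the players, let each in turn discard the remaining assignments that are not best for her, and break final ties by a fixed rule. This serial dictatorship is strategyproof and Pareto optimal.

We let the order depend on the lists. For $j\in\{1,2,3\}$, put $b_j=1$ if $j$ ranks player 4 above player 5, and $b_j=0$ otherwise. With indices modulo 3, call $j$ *demoted* if $(b_{j+1},b_{j+2})=(0,1)$. At most one player is demoted, and no player affects her own demotion. This is impartiality in the sense of Holzman and Moulin [9]. The three-bit rule appears, in another context, in Baumeler and Wolf [5].

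The players of $\{1,2,3\}$ who are not demoted come first. Players $4,\dots,n$ follow, in decreasing order if player 2 is demoted and in increasing order otherwise. A demoted player comes last. The outcome is always a POA.

Players $4,\dots,n$ cannot affect the order, and neither can a demoted player. The other players always get their first choices. Indeed, three first-choice requests link players into groups of sizes at most $(4)$, $(3,2)$ or $(2,2,2)$, and these fit into two rooms. So the mechanism is strategyproof.

Every player $q$ has at least $r$ predecessors for some values of the bits. For $q\le3$, demote her. For $q\ge4$, her numbers of predecessors when player 1 is demoted and when player 2 is demoted add up to $n\ge2r$.

Fix such bits and a player $p\notin\{4,5,q\}$. Let everybody else rank $p$ first, and let $p$ rank $q$ last. The room of $p$ is then filled without $q$ before her turn. ∎

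## 6 Conclusion

For equal rooms of size at least three, strategyproofness and Pareto optimality force a deterministic mechanism to be a sequential dictatorship on every strict domain that contains the worst-roommate-first preferences. On these domains, a mechanism without a dictator must give up one of the two properties or use randomization.

Our proof uses the strictness of preferences over rooms. It does not settle the case of players who are indifferent between all rooms with the same worst roommate. Theorem 4 shows that indifference can matter for the best roommate, but it leaves $r=3$ open. Rooms of unequal size and randomized mechanisms also remain to be studied.

## References

1. K. J. Arrow. *Social Choice and Individual Values*. Wiley, 2nd edition, 1963.
2. N. Aswal, S. Chatterji, and A. Sen. Dictatorial domains. *Economic Theory* 22, 2003.
3. H. Aziz, F. Brandt, and P. Harrenstein. Pareto optimality in coalition formation. *Games and Economic Behavior* 82, 2013.
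4. S. Barberà and B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare* 7, 1990.
5. Ä. Baumeler and S. Wolf. The space of logically consistent classical processes without causal order. *New Journal of Physics* 18, 2016.
6. Á. Cseh, T. Fleiner, and P. Harján. Pareto optimal coalitions of fixed size. arXiv:1901.06737, 2019.
7. A. Gibbard. Manipulation of voting schemes: a general result. *Econometrica* 41, 1973.
8. J. W. Hatfield. Strategy-proof, efficient, and nonbossy quota allocations. *Social Choice and Welfare* 33, 2009.
9. R. Holzman and H. Moulin. Impartial nominations for a prize. *Econometrica* 81, 2013.
10. S. Pápai. Strategyproof and nonbossy multiple assignments. *Journal of Public Economic Theory* 3, 2001.
11. C. Rodríguez-Álvarez. Strategy-proof coalition formation. *International Journal of Game Theory* 38, 2009.
12. J. Root and D. S. Ahn. Incentives and efficiency in constrained allocation mechanisms. arXiv:2006.06776, 2020.
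13. M. A. Satterthwaite. Strategy-proofness and Arrow's conditions. *Journal of Economic Theory* 10, 1975.
14. K. Takamiya. Coalitional unanimity versus strategy-proofness in coalition formation problems. *International Journal of Game Theory* 42, 2013.
15. M. Wright and Y. Vorobeychik. Mechanism design for team formation. In *AAAI*, 2015. arXiv:1501.00715.
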